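# Certifying the quantum Fourier transform and quantum arithmetic with single-qubit operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo certification samples Pauli operators when a device is made of qubits, and points of the Wigner function when it is an oscillator. A register of $n$ qubits that stores an integer can be viewed either way. We ask whether the oscillator scheme can be run on such a register without entangling operations, and show that it can. Every phase-point operator of the register has an eigenbasis of product states, and can be measured qubit by qubit with one classical bit of feed-forward. It follows that the process fidelity of any implementation of the quantum Fourier transform can be estimated to accuracy $\epsilon$ from $O(1/\epsilon^2)$ runs, for every $n$, with product inputs and single-qubit measurements. This is optimal, whereas Pauli sampling needs $2^{\Omega(n)}$ runs. The same upper bound holds for adders and constant multipliers modulo $2^n$, for Ising gates with arbitrary couplings, and for all weighted graph states. Other moduli cost a factor polylogarithmic in $1/\epsilon$.

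---

The fidelity of a quantum device to its ideal description can be estimated without tomography, as shown by da Silva, Landon-Cardinal and Poulin [1] and by Flammia and Liu [2]. For Clifford gates, their method needs only product inputs, single-qubit measurements, and a number of runs that does not depend on the number of qubits $n$. For other gates the cost grows with the nonstabilizerness of the target [3]. Ref. [1] leaves the cost open for processes with a matrix-product Choi state, and names the approximate quantum Fourier transform (QFT) [4] as its example.

Existing scalable benchmarks of the QFT measure something weaker than its fidelity. Some test it on Fourier basis states [5–7]. Others add computational basis states and apply Hofmann's bounds [8, 9]. As we will see, two devices can agree on all these inputs and yet have fidelities $0$ and $1/2$.

General methods based on single-qubit measurements do not close this gap. They determine the infidelity up to a factor $n$ for every state [10], or up to a constant factor for almost every state [11], or they estimate it at exponential cost [12]. Size-independent estimators are known if entangling gates can be trusted [13, 14], but these are usually the gates under test.

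We start from a feature of Ref. [1]. It contains two certification schemes, one with Pauli operators for qubits and one with the Wigner function for oscillators. A register holding an integer modulo $2^n$ also has a Wigner function [15, 16], and the QFT rotates it by a quarter turn. *Can the oscillator scheme be carried out on a qubit register with single-qubit operations alone?*

One would expect not. The phase-point operators involve the map $x\mapsto a-x$, whose carries run across the whole register, and the standard way to measure them is an ancilla-controlled arithmetic circuit [17]. Accordingly, fidelity estimation for qudits and oscillators has treated the measurement of a whole qudit or mode as a primitive [18–20].

In this Letter we show that the answer is yes. The consequences are listed in Table I. We first explain the measurement and apply it to the QFT. We then treat arithmetic, Ising gates and other moduli, and finally the learning of errors. The appendices contain the formal statements and proofs.

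| | Target | Runs |
|---|---|---|
| Processes | QFT | $O(\epsilon^{-2})$ |
| | Normalizer circuits, moduli powers of two | $O(\epsilon^{-2})$ |
| | Ising gates with arbitrary couplings | $O(\epsilon^{-2})$ |
| | Boolean circuits in half-adder form | $O(\epsilon^{-2})$ |
| | Approximate QFT, any cutoff (with Bell pairs) | $O(\epsilon^{-2})$ |
| | Normalizer circuits, $h=O(1)$ registers of other moduli | $O(\epsilon^{-2}\log^{4h}\epsilon^{-1})$ |
| States | Weighted graph states | $O(\epsilon^{-2})$ |
| | Periodic states, any period | $O(\epsilon^{-2})$ |
| Learning | All displacement error rates of a QFT | $O(\epsilon^{-4}\log\epsilon^{-1})$ |

**Table I.** Number of runs for additive accuracy $\epsilon$ at constant confidence. No entry depends on $n$ or assumes a noise model. All measurements are adaptive single-qubit measurements. Apart from the row marked "with Bell pairs", the process entries use product inputs and no ancillas.

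*Wigner function of a register*—Let $d=2^n$ and label the computational basis by integers $x=\sum_{j=0}^{n-1}2^jx_j$. For integers $b$ and $0\le a<d$, the phase-point operator, or displaced parity, is

$$
A_{a,b}|x\rangle=e^{i\pi b(2x-a)/d}\,|a-x \bmod d\rangle. \tag{1}
$$

These operators are Hermitian and unitary. Those with $0\le a,b<d$ form an orthogonal operator basis, and their expectation values are, up to normalization, the values of the discrete Wigner function [16].

The operator $A_{a,b}$ exchanges $x$ with the number $x'$ such that $x+x'\equiv a$. Consider this addition one column at a time, and let $c$ be the carry into column $j$.

- If $a_j=c$, then $x_j=x'_j$. Measuring this bit does not disturb a superposition of $x$ and $x'$, and the outcome is the next carry.
- If $a_j\ne c$, then $x_j\neq x'_j$. This bit must not be read. However, the next carry is $c$ whichever value the bit has.

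The carry can therefore be followed through the whole register without ever distinguishing $x$ from $x'$.

If $c$ now denotes the final carry, then $x+x'=a+cd$. The phase in Eq. (1) equals $(-1)^{bc}e^{i\pi b(x-x')/d}$, and $x-x'$ is the sum of $2^j(2x_j-1)$ over the unread bits. Write

$$
X(\theta)=X\cos\theta+Y\sin\theta,\qquad X(\theta)|z\rangle=e^{i\theta(1-2z)}|1-z\rangle .
$$

On the unread qubits, $A_{a,b}$ acts as $(-1)^{bc}\bigotimes_jX(-\pi b2^j/d)$. Hence the following procedure measures $A_{a,b}$ exactly.

1. Set $c=0$ and visit the qubits in the order $j=0,\dots,n-1$.
2. If $a_j=c$, measure qubit $j$ in the computational basis and replace $c$ by the outcome.
3. Otherwise measure $X(-\pi b2^j/d)$ and keep $c$.
4. At the end, return $(-1)^{bc}$ times the product of the outcomes of step 3.

For example, on two qubits $A_{0,1}=|0\rangle\langle0|\otimes Z+|1\rangle\langle1|\otimes Y$, with the low bit written first.

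The $d$ branches of the procedure form an eigenbasis of product states. Replacing the outcomes by coin tosses prepares a uniformly random member of this basis, with known eigenvalue. The hardware required is that of the semiclassical Fourier transform of Griffiths and Niu [21], which measures the momentum of a register. Here it gives access to every point of phase space.

*Certifying the Fourier transform*—The process fidelity of a channel $\mathcal E$ to a unitary $U$ is the overlap $F=\operatorname{tr}\rho_U\rho_{\mathcal E}$ of their Choi states. For any Hermitian operator basis with $\operatorname{tr}B_iB_j=d\delta_{ij}$,

$$
F=\frac1{d^3}\sum_i\operatorname{tr}\!\left[UB_iU^\dagger\,\mathcal E(B_i)\right]. \tag{2}
$$

The QFT is $Q|x\rangle=d^{-1/2}\sum_ye^{2\pi ixy/d}|y\rangle$, and summing a geometric series gives

$$
QA_{a,b}Q^\dagger=A_{b,-a}. \tag{3}
$$

One run of the protocol goes as follows. Draw $a$ and $b$ uniformly from $\{0,\dots,d-1\}$. Prepare a random product eigenstate of $A_{a,b}$, with eigenvalue $\lambda$. Apply the device, and measure $A_{b,-a}$ with outcome $\mu$. By Eqs. (2) and (3),

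$$
\mathbb E[\lambda\mu]=F,\qquad \Pr(\lambda\neq\mu)=\frac{1-F}2. \tag{4}
$$

Thus $\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ runs give $F$ to accuracy $\epsilon$ with confidence $1-\delta$. For instance, 3000 runs give $\pm0.05$ at 95% confidence, at any size. In contrast, Pauli sampling for the same gate has exponentially large variance (Theorem 3).

To see what the usual tests miss, introduce the displacements $W_{a,b}|x\rangle=e^{2\pi ibx/d}|x+a\rangle$. Let one device apply $Q$ or $W_{1,1}Q$ with equal probability, and let another apply $W_{1,0}Q$ or $W_{0,1}Q$ with equal probability. They produce the same output state on every computational basis input and every Fourier basis input. Their fidelities are $1/2$ and $0$.

*Arithmetic and Ising gates*—Divide the qubits into registers of any sizes. A *normalizer gate* is a unitary that permutes the displacements of these registers, up to phases, under conjugation [22]. Examples are:

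- the QFT of a register, and displacements;
- multiplication of a register by a constant coprime to its modulus;
- addition of a multiple of one register to another of the same modulus;
- phases $e^{2\pi i\,cxx'/M}$, with $c$ an integer, between registers of modulus $M$.

Any circuit of these gates, of any depth, permutes the phase-point operators up to signs. It can therefore be certified in the same way as the QFT. When every register is a single qubit, the phase-point operators are Pauli operators, and we recover the Clifford protocol of Refs. [1, 2].

The method reaches further, because the procedure learns all the bitwise sums $x_j+x'_j$. Any later shift or phase that depends only on these sums can be handled by feed-forward. Call $V$ a *cascade* if, for some ordering of the registers,

$$
V|x\rangle=e^{i\varphi(y)}|y\rangle,\qquad y_r=x_r+\ell_r(y)\bmod M_r. \tag{5}
$$

Here $x_r$ and $y_r$ are the contents of register $r$, whose modulus is $M_r$. The function $\ell_r$ is an integer affine function of the individual *bits* of $y_1,\dots,y_{r-1}$. The phase $\varphi$ is any real polynomial of degree at most two in the bits of $y$. Theorem 1 shows that Eq. (4) holds for all gates

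$$
U=V_2\,C\,V_1^\dagger, \tag{6}
$$

where $C$ is a normalizer gate and $V_1,V_2$ are cascades. The same is true of the states $VC|0\rangle$. We point out three cases.

*1) Ising gates.* Taking $\ell_r=0$ gives $\exp(-i\sum J_{jk}Z_jZ_k)$ with arbitrary real couplings. Up to single-qubit rotations, Eq. (6) therefore includes multi-qubit Mølmer–Sørensen gates at any angle, and also a $ZZ$ evolution followed by an $XX$ evolution.

*2) Weighted graph states.* These are Ising gates applied to $|+\rangle^{\otimes n}$. Hayashi and Takeuchi [23] test them by measuring $Z$ outside an independent set and $X(\theta)$ inside it. Their test determines the infidelity up to a factor equal to the number of colors used for the graph, which can be $n$. Our measurements have the same form, but the set need not be independent, and they yield the fidelity itself.

The Choi state of the approximate QFT is a weighted graph state. Its fidelity can thus be estimated from $O(\epsilon^{-2})$ runs on halves of Bell pairs, at any cutoff. If the rotations of angle at least $\pi/2^\kappa$ are kept, its Choi vector is within $\pi n2^{-\kappa}$ of that of $Q$. For $\kappa\ge\log_2(2\pi n/\epsilon)$, the ancilla-free protocol for $Q$ therefore suffices, with bias at most $\epsilon/2$.

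*3) Boolean circuits.* Adding two bits into a fresh two-qubit register computes their XOR and their AND. Negations can be absorbed in $\ell_r$. Every Boolean circuit with $g$ two-input gates therefore has an implementation as a cascade with $2g$ work qubits. Any classical computation run in superposition, including modular exponentiation, can be certified in this form, as long as its intermediate results are kept.

*Other moduli*—Arithmetic modulo a general $M$ uses only the basis states $x<M$, and this sharp edge is not compatible with the carry procedure. In Appendix B we smooth the edge and expand the result in locally measurable operators. For a fixed number of such registers, the price is a factor polylogarithmic in $1/\epsilon$ and independent of $M$ (Theorem 2). This covers the QFT modulo $M$ and the in-place multiplier $|x\rangle\mapsto|cx\bmod M\rangle$. The periodic states that enter the QFT in Shor's algorithm need no smoothing, and cost $O(\epsilon^{-2})$ copies for every period.

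*Learning the errors*—Let $p(a,b)$ be the fidelity of the device to $W_{a,b}Q$. These $4^n$ numbers form a probability distribution. They play the role of the Pauli error rates of a Clifford gate, which can be learned with unentangled probes [24]. Each $p(a,b)$ is accessible through Eq. (4), and the few large ones can be located from the two marginals of $p$. All of them can then be learned to accuracy $\epsilon$ with a number of runs independent of $n$ (Appendix D).

*Limitations*—As in Ref. [1], single-qubit preparations and measurements are trusted. We also use up to $n$ rounds of feed-forward, and we do not know whether this can be avoided for the QFT. We have settled the example named in Ref. [1], but not the case of all matrix-product Choi states. Controlled modular multiplication with a clean workspace is also not covered.

## Appendix A: Exact estimator for normalizer gates and cascades

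Let register $r=1,\dots,k$ have modulus $M_r$, let $G=\prod_r\mathbb Z_{M_r}$, and set $\chi_b(x)=\exp(2\pi i\sum_rb_rx_r/M_r)$. For $a,b\in G$, with representatives $0\le a_r,b_r<M_r$, define

$$
W_{a,b}|x\rangle=\chi_b(x)|x+a\rangle,\qquad
A_{a,b}|x\rangle=e^{-i\pi\sum_ra_rb_r/M_r}\chi_b(x)\,|a-x\rangle .
$$

We abbreviate the label $(a,b)$ by $i$.

**Theorem 1.** *Let $M_r=2^{n_r}$ for all $r$. Let $U$ have the form (6), possibly preceded and followed by single-qubit unitaries. There is a procedure that applies an unknown channel $\mathcal E$ once to a random product state, makes adaptive single-qubit measurements, and returns $S\in\{\pm1\}$ with $\mathbb E S=F$ for every $\mathcal E$. The mean $\bar S$ of $N$ runs satisfies*

$$
\Pr(|\bar S-F|\ge\epsilon)\le2e^{-N\epsilon^2/2}. \tag{7}
$$

*The same holds for the fidelity of an unknown state to $VC|0\rangle$. If $C$ is given as a circuit of the elementary gates listed above, each run needs only polynomial classical processing. Conversely, for small $\epsilon$ and $\delta$, every procedure with accuracy $\epsilon$ and confidence $1-\delta$ needs $\Omega(\epsilon^{-2}\log\delta^{-1})$ uses of the device, even with entangling operations.*

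*Proof.* The outer single-qubit unitaries can be absorbed into the preparation and the measurement, so we omit them.

*Step 1: normalizer gates permute the $A_i$ up to sign.* This is the usual covariance of the Wigner function. We prove it for arbitrary moduli, since we need it again in Appendix B.

Each $A_i$ is unitary and squares to the identity, so it is Hermitian. With $R|x\rangle=|-x\rangle$ we have $A_{a,b}\propto W_{a,-b}R$. Orthogonality of the displacements then gives $\operatorname{tr}A_iA_j=|G|\delta_{ij}$.

Write $CW_vC^\dagger\propto W_{\alpha(v)}$. Since $W_vW_{v'}\propto W_{v+v'}$, the map $\alpha$ is an automorphism of $G\times G$. Also $RW_vR=W_{-v}$. Therefore $K=CRC^\dagger R$ commutes with every $W_v$ up to a phase.

Expand $K$ in the basis $\{W_u\}$. Conjugation by $W_v$ multiplies $W_u$ by a character of $v$, and different $u$ give different characters. Hence only one $u$ occurs, and $CRC^\dagger\propto W_uR$. It follows that $CW_vRC^\dagger\propto W_{\alpha(v)+u}R$. Proportional Hermitian unitaries differ by a sign, so

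$$
CA_iC^\dagger=\pm A_{\tau(i)} \tag{8}
$$

for a permutation $\tau$.

The label and the sign can be updated gate by gate. For a QFT one uses Eq. (3). The other elementary gates send basis states to basis states, up to phases. For these, the update is read off by applying $CA_iC^\dagger$ to $|0\rangle$ and to the basis states labelled by the $k$ generators of $G$.

*Step 2: $B=VA_{a,b}V^\dagger$ is block diagonal, and the block can be measured locally.* Let $x(y)$ be the inverse of the bijection in Eq. (5), so that $x_r(y)=y_r-\ell_r(y)\bmod M_r$. Then

$$
B|y\rangle=\zeta\,\chi_b(x(y))\,e^{i[\varphi(y')-\varphi(y)]}\,|y'\rangle, \tag{9}
$$

where $\zeta$ is a constant phase and the *partner* $y'$ is defined by $x(y)+x(y')=a$.

For two strings $y,y'$, let $m\in\{0,1,2\}^n$ be their bitwise sum, $m_{r,j}=y_{r,j}+y'_{r,j}$. They are partners exactly when, for every $r$,

$$
\sum_j2^jm_{r,j}\equiv t_r\pmod{M_r},\qquad t_r=a_r+\ell_r(y)+\ell_r(y')\bmod M_r. \tag{10}
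$$

Because $\ell_r$ is affine, $t_r$ depends only on the entries of $m$ in earlier registers. So Eq. (10) is a condition on $m$ alone, and we call its solutions *admissible*. By column addition, it is equivalent to

$$
m_{r,j}+c_{r,j}\equiv t_{r,j}\pmod 2\quad\text{for all }r,j,
$$

where $t_{r,j}$ is bit $j$ of $t_r$, $c_{r,0}=0$, and $c_{r,j+1}=\lfloor(m_{r,j}+c_{r,j})/2\rfloor$.

Number the qubits $q=1,\dots,n$ by register, and within a register from the low bit upward. Admissibility then says precisely that the parity of each $m_q$ equals a known function of $m_1,\dots,m_{q-1}$.

Given $y$, build $m$ by scanning the qubits in this order. If the required parity is odd, put $m_q=1$ without reading $y_q$. If it is even, read $y_q$ and put $m_q=2y_q$. The result is admissible, and $m-y$ is a bit string, so $y'=m-y$. The strings that lead to a given admissible $m$ are exactly those of the subcube

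$$
\Gamma_m=\{y:\ y_q=m_q/2\text{ whenever }m_q\text{ is even}\}.
$$

These subcubes partition $\{0,1\}^n$, and each is preserved by $y\mapsto y'$. Performing the scan with computational basis measurements projects onto the span of one $\Gamma_m$. It leaves the qubits with $m_q=1$ untouched.

*Step 3: each block is a product operator.* On $\Gamma_m$, the phase in Eq. (9) is the exponential of an affine function of the bits of $y$. Indeed,

$$
\chi_b(x(y))=\exp\Big(2\pi i\sum_rb_r\,[y_r-\ell_r(y)]/M_r\Big),
$$

and the quadratic terms cancel in $\varphi(m-y)-\varphi(y)$. We can therefore write the phase as $e^{i\gamma}\prod_{q:\,m_q=1}e^{i\theta_q(1-2y_q)}$, with $\gamma$ and $\theta_q$ efficiently computable from $m$. Since $y'$ is obtained from $y$ by flipping all the unread bits,

$$
B\big|_{\Gamma_m}=e^{i\gamma}\bigotimes_{q:\,m_q=1}X(\theta_q). \tag{11}
$$

Hermiticity forces $e^{i\gamma}=\pm1$.

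Measuring each $X(\theta_q)$ completes a measurement in an orthonormal product eigenbasis of $B$. Every branch has exactly $n$ binary outcomes. Fair coins thus select a uniformly random eigenvector $|v\rangle$, and its eigenvalue $\lambda$ satisfies $\mathbb E[\lambda|v\rangle\langle v|]=B/d$.

*Step 4: the estimator.* Put $B_i=V_1A_iV_1^\dagger$. The maximally entangled state is $|\phi\rangle\langle\phi|=d^{-2}\sum_iB_i^T\otimes B_i$, and $\operatorname{tr}[(B^T\otimes B')\rho_{\mathcal E}]=d^{-1}\operatorname{tr}[B'\mathcal E(B)]$. Together these give Eq. (2). By Eq. (8), $UB_iU^\dagger=\pm V_2A_{\tau(i)}V_2^\dagger$.

Draw $i$ uniformly. Using Steps 2 and 3, prepare a random eigenvector of $B_i$ with eigenvalue $\lambda$, apply $\mathcal E$, and measure $UB_iU^\dagger$ with outcome $\mu$. Then $S=\lambda\mu$ has mean $F$ by Eq. (2), and Eq. (7) is Hoeffding's inequality.

For states, note that $|0\rangle\langle0|=d^{-1}\sum_bA_{0,b}$. It suffices to measure $VCA_{0,b}C^\dagger V^\dagger$ for a uniformly random $b$.

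*Step 5: optimality.* Consider the device that applies $U$ with probability $p$, and otherwise applies $U$ followed by $Z$ on one qubit. It has $F=p$, and each use can be simulated from one toss of a coin of bias $p$. The standard lower bound for estimating the bias of a coin gives the claim. For states, mix the target with an orthogonal state. ∎

Since $\Pr(S=-1)=(1-F)/2$, good devices need fewer runs than Eq. (7) suggests. By the Chernoff bound, $6\ln(2/\delta)/[\eta^2(1-F)]$ runs determine the infidelity to relative accuracy $\eta\le1$.

## Appendix B: Extension to arbitrary moduli

Store register $r$ in $\lceil\log_2M_r\rceil$ qubits, with $n$ qubits in total. The valid states, those with $x_r<M_r$ for all $r$, span a space of dimension $D=|G|$. We define $F$ using the maximally entangled state $|\phi\rangle$ on this space. The channel $\mathcal E$ may leak out of it.

**Theorem 2.** *Let $C$ be a normalizer gate for $G$, and suppose that $h\ge1$ of the moduli are not powers of two. For $0<\epsilon<1$, set $L=10+2\ln(128h/\epsilon^2)$. Then the fidelity of any channel to $C$ can be estimated to accuracy $\epsilon$, with confidence $1-\delta$, from*

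$$
\left\lceil 8\,(8L^2)^{2h}\,\epsilon^{-2}\ln(2/\delta)\right\rceil
$$

*runs with product inputs and adaptive single-qubit measurements.*

*Proof.* On a register of $\nu$ qubits, define for integer $0\le s<2^{\nu+1}$ and real $\omega$ the Hermitian operator

$$
T(s,\omega)=\sum_{x+x'=s}e^{i\omega(x-x')}|x'\rangle\langle x|. \tag{12}
$$

The sum is over $\nu$-bit integers, with no modular reduction. The carry procedure measures $T(s,\omega)$ if we take $a=s\bmod2^\nu$ and the angles $-\omega2^j$. We return the product of the $X(\theta)$ outcomes when the final carry is $\lfloor s/2^\nu\rfloor$, and $0$ otherwise. As before, the branches form a product eigenbasis that can be sampled uniformly.

*Smoothing.* Let $\eta=\epsilon^2/(128h)$. For each modulus $M$ that is not a power of two, put $w=\lceil\eta M\rceil$ and

$$
g(x)=\min\Big\{1,\frac{x+1}w,\frac{M-x}w\Big\}\quad\text{for }0\le x<M,
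$$

with $g=0$ elsewhere. Let $\hat g$ be the diagonal operator given by the product of these $h$ windows. It differs from $1$ on at most a fraction $2h\eta$ of the valid basis states.

Both marginals of the Choi vector $|\phi_C\rangle$ are maximally mixed on the valid space. Hence $|\tilde\phi\rangle=(\hat g\otimes\hat g)|\phi_C\rangle$ lies within $2\sqrt{2h\eta}$ of $|\phi_C\rangle$, and it has norm at most one. The quantity

$$
\tilde F=\langle\tilde\phi|\rho_{\mathcal E}|\tilde\phi\rangle=\frac1{D^3}\sum_i\pm\operatorname{tr}\!\left[\hat gA_{\tau(i)}\hat g\;\mathcal E(\hat gA_i\hat g)\right], \tag{13}
$$

with the signs of Eq. (8), therefore satisfies $|\tilde F-F|\le4\sqrt{2h\eta}=\epsilon/2$.

*Expansion.* Consider one smoothed register, and let $u_s(x)=g(x)g(s-x)$. Then

$$
\hat gA_{a,b}\hat g=\sum_{s\in\{a,a+M\}}\sum_xu_s(x)\,e^{i\pi b(2x-a)/M}\,|s-x\rangle\langle x|. \tag{14}
$$

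Let $\Delta$ be the forward difference. The window obeys $|\Delta g|\le1/w$, $\sum|\Delta g|\le2$ and $\sum|\Delta^2g|\le4/w$. The product rule gives

$$
\sum|u_s|\le M,\qquad\sum|\Delta u_s|\le4,\qquad\sum|\Delta^2u_s|\le12/w.
$$

On $[-\pi,\pi]$ we have $|1-e^{i\vartheta}|\ge2|\vartheta|/\pi$. So the transform $\tilde u_s(\vartheta)=\sum_xu_s(x)e^{-i\vartheta x}$ satisfies

$$
|\tilde u_s(\vartheta)|\le f(\vartheta):=\min\Big\{M,\frac{2\pi}{|\vartheta|},\frac{3\pi^2}{w\vartheta^2}\Big\}.
$$

Splitting the integral at $|\vartheta|=1/M$ and $|\vartheta|=1/w$,

$$
I:=\int_{-\pi}^{\pi}f(\vartheta)\frac{d\vartheta}{2\pi}\le\frac1\pi+2\ln\frac Mw+3\pi\le L.
$$

Draw $s$ uniformly from $\{a,a+M\}$, and draw $\vartheta$ with density $f/(2\pi I)$. Set

$$
\omega=\frac\vartheta2+\frac{\pi b}M,\qquad
\xi=\frac{2I}{f(\vartheta)}\operatorname{Re}\!\left[\tilde u_s(\vartheta)\,e^{i\omega s-i\pi ab/M}\right].
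$$

Insert the Fourier inversion formula for $u_s$ in Eq. (14), use $2x=s+(x-x')$, and take Hermitian parts. The result is

$$
\hat gA_{a,b}\hat g=\mathbb E[\xi\,T(s,\omega)],\qquad|\xi|\le2L. \tag{15}
$$

The weight $\xi$ has a closed form, because $u_s$ is piecewise quadratic with a bounded number of pieces.

*Estimator.* Draw $i$ uniformly. Apply Eq. (15) independently to each smoothed register, at the input and at the output of Eq. (13). Prepare a random product eigenstate of the resulting input operator, with eigenvalue $\lambda$. Apply the device and measure the resulting output operator, with outcome $\mu$.

Return $\pm(2^n/D)\lambda\mu$ times the product of the $2h$ weights $\xi$. This number has mean $\tilde F$. Since $2^n/D\le2^h$, its modulus is at most $(8L^2)^h$. Hoeffding's inequality at accuracy $\epsilon/2$ completes the proof. ∎

### Periodic states

Let $|\psi\rangle$ be the uniform superposition of the $K$ integers of $n$ bits that are congruent to $x_*$ modulo $r$, where $0\le x_*<r$. Group the terms $|x'\rangle\langle x|$ by the sum $x+x'=2x_*+tr$, and expand the congruence condition in characters. This gives

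$$
|\psi\rangle\langle\psi|=\frac1{Kr}\sum_{t=0}^{2K-2}\sum_{b=0}^{r-1}(-1)^{bt}\,T(2x_*+tr,\ \pi b/r).
$$

Sampling $t$ and $b$ uniformly yields an unbiased fidelity estimator of modulus less than $2$.

## Appendix C: Cost of Pauli sampling for the Fourier transform

Number the input bits in reverse order. The Choi vector of the approximate QFT with cutoff $\kappa$ is then $2^{-n}\sum_{x,y}e^{i\varphi(x,y)}|x,y\rangle$, where

$$
\varphi=\sum_{j,l=0}^{n-1}J_{jl}x_jy_l,\qquad
J_{jl}=\begin{cases}\pi2^{l-j}&0\le j-l\le\kappa,\\0&\text{otherwise.}\end{cases}
$$

The exact QFT is the case $\kappa=n-1$. Let $\rho_P$ be the expectation of the Pauli operator $P$ in this state. The scheme of Ref. [1] draws $P$ from the relevance distribution $\Pr(P)=\rho_P^2/4^n$, and repeats its measurement a number of times proportional to $\rho_P^{-2}$.

**Theorem 3.** *For every $1\le\kappa\le n-1$,*

$$
\sum_P\Pr(P)\,\rho_P^2\le(29/32)^{n-1}. \tag{16}
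$$

*Consequently, $\rho_P^{-2}\ge\frac12(32/29)^{n-1}$ with probability at least $1/2$. Moreover, for any distribution used to sample $P$, the importance-weighted single-shot estimator has second moment at least $(32/29)^{n-1}$.*

*Proof.* The left side of Eq. (16) is the stabilizer purity, whose role in fidelity estimation was identified in Ref. [3]. We use its expression as a Gowers norm [25].

Write $z=(x,y)$. Up to phases, the expectations of the Pauli operators with $X$-part $u$ are the Walsh coefficients of $e^{i[\varphi(z)-\varphi(z\oplus u)]}$. Summing their fourth powers and averaging over $u$ gives

$$
\sum_P\Pr(P)\rho_P^2=\mathbb E\exp\Big(i\sum_{\omega\in\mathbb F_2^3}(-1)^{|\omega|}\varphi(z(\omega))\Big),
$$

where the $2n$ bits of $z(\omega)$ are independent, uniformly random affine functions of $\omega$.

Parametrize them by $(-1)^{x_j(\omega)}=s_j(-1)^{\alpha_j\cdot\omega}$ and $(-1)^{y_l(\omega)}=t_l(-1)^{\beta_l\cdot\omega}$, with signs $s_j,t_l$ and vectors $\alpha_j,\beta_l\in\mathbb F_2^3$. With $e=(1,1,1)$,

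$$
\sum_\omega(-1)^{|\omega|}x_j(\omega)y_l(\omega)=2\left(s_jt_l\,\delta_{\alpha_j+\beta_l,e}-s_j\,\delta_{\alpha_j,e}-t_l\,\delta_{\beta_l,e}\right).
$$

Fix all the $t_l$ and $\beta_l$. The last term contributes only a global phase, and the rest factorizes over $j$. Averaging over $s_j$ and $\gamma=\alpha_j+e$ gives the factor

$$
H_j=\frac18\sum_{\gamma\in\mathbb F_2^3}\cos\Theta_j(\gamma),\qquad
\Theta_j(\gamma)=2\sum_{l:\,\beta_l=\gamma}J_{jl}t_l-2\delta_{\gamma,0}\sum_lJ_{jl}.
$$

Clearly $|H_j|\le1$. Now take $j\ge1$ and $\gamma\neq0$, and set $\beta_{-1}=0$. In $\Theta_j(\gamma)$, the index $l=j$ can only contribute $\pm2\pi$, and $l=j-1$ can only contribute $\pm\pi$. All the indices $l\le j-3$ together contribute less than $\pi/2$ in modulus. This has two consequences.

- The cosine is nonnegative for $\gamma\notin\{0,\beta_{j-1},\beta_{j-2}\}$. Hence $H_j\ge-3/8$.
- If $\beta_{j-1}\notin\{0,\beta_{j-2}\}$, the cosine at $\gamma=\beta_{j-1}$ is nonpositive. Hence $H_j\le7/8$.

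Given $\beta_0,\dots,\beta_{j-2}$, the event in the second item has probability at least $3/4$. Conditioning successively,

$$
\mathbb E\prod_j|H_j|\le\Big(1-\frac34\cdot\frac18\Big)^{n-1},
$$

which proves Eq. (16). The second claim is Markov's inequality.

Finally, if $P$ is drawn with probability $q_P$, the estimator is $\pm\rho_P/(4^nq_P)$. By the Cauchy–Schwarz and Jensen inequalities, its second moment is at least

$$
\Big(\sum_P\frac{|\rho_P|}{4^n}\Big)^2=\Big(\sum_{P:\,\rho_P\ne0}\frac{\Pr(P)}{|\rho_P|}\Big)^2\ge\Big(\sum_P\Pr(P)\rho_P^2\Big)^{-1}.\qquad∎
$$

## Appendix D: Learning displacement errors

Write the Kraus operators of the device as $\sum_{a,b}c^{(k)}_{a,b}W_{a,b}Q$. Then $p(a,b)=\sum_k|c^{(k)}_{a,b}|^2$.

Prepare the product state $Q^\dagger|y\rangle$ for a uniformly random $y$, and measure the output in the computational basis. By orthogonality of characters, the outcome is $y+a$ with probability $\sum_bp(a,b)$. Similarly, prepare $|x\rangle$ for a uniformly random $x$, and measure in the basis $\{Q|x'\rangle\}$, which can be done qubit by qubit [21]. The outcome is $x+b$ with probability $\sum_ap(a,b)$.

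By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\epsilon^{-2}\log\delta^{-1})$ runs give every entry of both marginals to accuracy $\epsilon/2$, with confidence $1-\delta/2$. Keep the values of $a$ and of $b$ whose empirical frequency is at least $\epsilon/2$. A pair with a discarded coordinate has $p(a,b)\le\epsilon$, and we report zero for it.

At most $4/\epsilon^2$ pairs remain. Each $W_{a,b}Q$ is a normalizer gate, so Theorem 1 applies to each of them. By a union bound, all $4^n$ rates are obtained to accuracy $\epsilon$, with confidence $1-\delta$, from $O(\epsilon^{-4}\log\frac1{\epsilon\delta})$ runs.
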